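\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\inner}[2]{\left\langle {#1}, {#2} \right\rangle}
\newcommand{\norm}[1]{\left\lVert {#1} \right\rVert}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Weights in fractional gradient methods]{How much can the weight accelerate a fractional gradient method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the worst-case error of $N$ steps of the Adams--Bashforth--Moulton (ABM) method for the $\psi$-Caputo gradient flow of order $\alpha\in(0,1)$, when the weight $\psi$ is fixed in advance and the dimension is unrestricted. For convex Lipschitz objectives, the best rate over all weights is of order exactly $N^{-\alpha/2}$, whatever the number of corrector steps and however the iterates are averaged. For convex objectives with Lipschitz gradient, no convex weight on a uniform grid gives a rate better than $N^{-\alpha}$. In contrast, we construct nonconvex weights with rate $N^{-\alpha-\delta}$ on this class, for some $\delta=\delta(\alpha)>0$.
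\end{abstract}

\maketitle

\section{Introduction}
\subsection{Optimization Problems}
Let $f:\R^d\to\R$ be convex and continuously differentiable, and consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x).
\end{equation}
The effect of predetermined step sizes on gradient descent is well understood. If $f(\cdot)$ is Lipschitz, then $N$ equal steps followed by averaging give the error $O(N^{-1/2})$, which is optimal in high dimension. If $\nabla f(\cdot)$ is Lipschitz, equal steps give $O(N^{-1})$; see \cite{YN} for these facts. In the second case, Altschuler and Parrilo \cite{AP} obtained the rate $N^{-\log_2(1+\sqrt2)}$ from a self-similar schedule with rare long steps. Their exponent is now known to be optimal \cite{YL,JH}.

\subsection{Fractional calculus}
Liang et al. \cite{LWY} approached \eqref{problem} through a gradient flow with a Caputo derivative in time. Hai and Rosenfeld \cite{HR} introduced an increasing weight $\psi$ and studied
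\begin{equation}\label{flow}
{}^C\!D_{t_0,\psi}^\alpha z(t)=-\beta\nabla f(z(t)),\quad z(t_0)=x_0.
\end{equation}
They proved the rate $O(\psi(t)^{-\alpha})$ for an average of the trajectory \cite[Theorem 5.1]{HR}. They also extended the ABM method of \cite{DFF} to \eqref{flow}, with an error bound on short time intervals. Their experiments, with the convex weights $t$, $t\ln(t+1)$, $t^2$ and $t^4$, suggest that tuning $\alpha$ and $\psi$ can outperform ordinary gradient descent.

The rate $O(\psi(t)^{-\alpha})$ can be made as fast as one likes, since $\psi$ only changes the clock. In the ABM method, however, $\psi$ determines the step lengths and the quadrature coefficients, so it changes the algorithm. This raises the question of how much can be gained per step.

The closest results on discretized Caputo flows of convex functions are those of Li and Liu \cite{LL} and of Li and Salgado \cite{LS}, the latter on arbitrary meshes. Their schemes are implicit and solve a minimization problem at every step. The iteration of \cite{LLK} adds a weighted sum of past gradients to the current point, and is a different method from the one considered here. We know of no earlier bound for the explicit method that is uniform over weights, and of no acceleration by long steps for $\alpha<1$.

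\subsection{Aim and Content}
Fix $\alpha\in(0,1)$, and let $R$ bound the initial distance to a minimizer. The weight may depend on $N$ and on the constants of the function class, but not on $f(\cdot)$. The dimension in our lower bounds grows with the number of gradient evaluations. We prove three results.
\begin{enumerate}
\item On convex $G$-Lipschitz functions, every weight leaves a worst-case error of at least $cGRN^{-\alpha/2}$ (Theorem \ref{thm-lip}). This holds for any number of corrector steps and any output in the affine space generated by the computed gradients. A linear weight with averaging attains this order (Theorem \ref{thm-upper}).
\item On convex $L$-smooth functions, every convex weight on a uniform grid leaves a worst-case error of at least $cLR^2N^{-\alpha}$ (Theorem \ref{thm-convex}).
\item On the same class, a suitable nonconvex weight gives the last iterate an error of at most $CLR^2N^{-\alpha-\delta}$, where $\delta>0$ (Theorem \ref{thm-fast}).
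\end{enumerate}
In the first two settings the method is therefore polynomially slower than gradient descent. The third result shows that the weight can nevertheless improve the exponent. We do not determine the best $\delta$.

Section \ref{sec-pre} describes the method, and Section \ref{sec-aux} contains three lemmas. Lipschitz objectives are treated in Section \ref{sec-lip} and smooth objectives in Section \ref{sec-smooth}. Section \ref{sec-end} lists what remains open.

\subsection{Notations}
Norms and inner products on $\R^d$ are Euclidean, $\norm{\cdot}_1$ is the $L^1$ norm in time, and $*$ is convolution. We put $s_+\triangleq\max\{s,0\}$, $s_-\triangleq(-s)_+$ and $f_*\triangleq\min f$. The letters $c,C$, with or without subscripts, denote positive constants depending only on $\alpha$. The tridiagonal matrix with diagonal entries $3$ and adjacent entries $-1$ is denoted by $\mathbf A$. Its spectrum lies in $[1,5]$.

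\section{Preliminaries}\label{sec-pre}
\subsection{Convex analysis}
We use two classes of objectives.

\begin{asu}\label{asu-f}
The function $f:\R^d\to\R$ is convex, of class $\calC^1$, and has a minimizer $y_*$ with $\norm{x_0-y_*}\le R$. In addition, one of the following holds:
\begin{enumerate}
\item $f(\cdot)$ is $G$-Lipschitz;
\item $f(\cdot)$ is $L$-smooth, that is, $\nabla f(\cdot)$ is $L$-Lipschitz.
\end{enumerate}
\end{asu}

A convex $L$-smooth function satisfies \cite[Theorem 2.1.5]{YN}
\begin{equation}\label{coco}
f(x)\ge f(y)+\inner{\nabla f(y)}{x-y}+\frac1{2L}\norm{\nabla f(x)-\nabla f(y)}^2,\quad\forall x,y\in\R^d.
\end{equation}
Consequently, $x\mapsto Lx-\nabla f(x)$ is $L$-Lipschitz.

The Moreau envelope $f(x)=\min_y\{P(y)+\frac12\norm{x-y}^2\}$ of a convex function $P$ is convex and $1$-smooth. It has the same minimum and minimizers as $P$, and $\nabla f(x)=g$ whenever $g\in\partial P(x-g)$.

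\subsection{Fractional calculus}
For $s>0$, put
\begin{equation}\label{kernels}
k(s)\triangleq\alpha s^{\alpha-1}=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty e^{-\xi s}\xi^{-\alpha}\,d\xi,\qquad
\tilde k(s)\triangleq\frac{\sin\pi\alpha}{\pi\alpha}\,s^{-\alpha},
\end{equation}
and extend both kernels by zero. Then $k*\tilde k=1$ on $(0,\infty)$, and convolution with $k$ is $\Gamma(1+\alpha)$ times the Riemann--Liouville integral. Since $x^\alpha-(x-\ell)_+^\alpha\le\ell x^{\alpha-1}$, we have
\begin{equation}\label{mass}
\int_{s_0}^{s_0+\ell}k(t-s)\,ds\le\ell\,(t-s_0)^{\alpha-1},\quad\forall t>s_0.
\end{equation}

Smooth curves satisfy ${}^C\!D^\alpha\frac12\norm{w}^2\le\inner{w}{{}^C\!D^\alpha w}$; see \cite{ADG}. Integrating this inequality gives, for $X=x_0-k*\gamma$ and any $y\in\R^d$,
\begin{equation}\label{energy}
\int_0^Tk(T-s)\inner{\gamma(s)}{X(s)-y}\,ds\le\frac12\norm{x_0-y}^2.
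\end{equation}
This holds first for smooth $\gamma$ with compact support in $(0,T)$, and then for bounded measurable $\gamma$ on $[0,T]$ by dominated convergence.

\subsection{The ABM method}
A \emph{weight} is a strictly increasing function $\psi$ of class $\calC^1$. Given $\beta>0$ and a grid $t_0<\dots<t_N$, introduce the time variable
\[
\tau=\left(\beta/\Gamma(1+\alpha)\right)^{1/\alpha}(\psi(t)-\psi(t_0)).
\]
The grid becomes a sequence of \emph{nodes} $0=\tau_0<\dots<\tau_N=T$, with \emph{steps} $J_i=[\tau_i,\tau_{i+1})$ of lengths $h_i$. Every such sequence arises from a smooth weight with $\psi'>0$. Let $\chi_i$ be the piecewise linear hat function at $t_i$, expressed in the variable $\tau$, and put
\[
b_{i,n}\triangleq\int_{J_i}k(\tau_n-s)\,ds,\qquad a_{i,n}\triangleq\int_0^{\tau_n}k(\tau_n-s)\chi_i(s)\,ds.
\]
The ABM method of \cite[Section 6]{HR}, with exact coefficients and $m\ge0$ corrector steps, is
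\begin{equation}\label{abm}
\begin{aligned}
x_n^0&=x_0-\sum_{i<n}b_{i,n}\nabla f(x_i),\\
x_n^r&=x_0-\sum_{i<n}a_{i,n}\nabla f(x_i)-a_{n,n}\nabla f(x_n^{r-1}),\quad 1\le r\le m,\qquad x_n\triangleq x_n^m.
\end{aligned}
\end{equation}
The analysis in \cite{HR} uses $m=1$, and the experiments use $m=5$.

We call $x_n^0,\dots,x_n^m$ the \emph{queries of level $n$}, and $x_0$ the query of level $0$. Let
\[
\calA_N\triangleq x_0+\operatorname{span}\{\nabla f(x):x\text{ is a query}\}.
\]
This space contains all iterates and all their averages. A \emph{run} of a possibly nondifferentiable convex function is a solution of \eqref{abm} in which a subgradient is selected at each query.

In a query of level $n$, the gradient from level $i$ has the coefficient $\int_0^{\tau_n}k(\tau_n-s)\pi_i(s)\,ds$. Here $\pi_i=1_{J_i}$ for the predictor $x_n^0$, and $\pi_i=\chi_i$ for a corrector. In both cases
\[
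\pi_i\ge0,\qquad\sum_i\pi_i=1\ \text{ on }[0,T),\qquad\operatorname{supp}\pi_i\subseteq[\tau_{i-1},\tau_{i+1}],
\]
where $\tau_{-1}=0$ and $\tau_{N+1}=T$. Thus the coefficients of the query sum to $\tau_n^\alpha$. The gradient at the immediately preceding query always has a positive coefficient.

We use two scalings. Multiplying time by $s$ is equivalent to multiplying $f(\cdot)$ by $s^\alpha$. Replacing $f(\cdot)$ by $\sigma^2f(\cdot/\sigma)$ and $x_0$ by $\sigma x_0$ multiplies a run by $\sigma$.

\section{Auxiliary results}\label{sec-aux}
\subsection{Hiding a coordinate}
The first lemma extends a lower bound from the queries to all of $\calA_N$. Its proof uses the tridiagonal construction of \cite{YN} and the smooth interpolation idea of \cite{THG}.

\begin{lem}\label{lem-hide}
Let $F\ge0$ be convex with $F(x_*)=0$, and let $\eps>0$. Suppose that a run of $F$ starts within distance $3R/4$ of $x_*$ and has $F\ge2\eps$ at every query.
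\begin{enumerate}
\item If $F$ is $(G/2)$-Lipschitz, then there are $f\in\calC^\infty$ and an initial point satisfying Assumption \ref{asu-f}(1) such that $f-f_*\ge\eps/2$ on $\calA_N$.
\item If $F$ is $(L/2)$-smooth, then there are $f$ and an initial point satisfying Assumption \ref{asu-f}(2) such that $f-f_*\ge\eps/2$ on $\calA_N$.
\end{enumerate}
\end{lem}

\begin{proof}
List the queries in order as $p_0,\dots,p_M$, with selected subgradients $g_0,\dots,g_M$.

(1) Run the method on $Q(v)=\frac12\inner{\mathbf Av}{v}$ in $\R^{M+1}$, from a small nonzero multiple of the first basis vector. By induction, the last nonzero coordinate of the query $v_q$ has index $q+1$. Hence the $v_q$ are distinct. Put
\[
l_q(x,v)\triangleq F(p_q)+\inner{g_q}{x-p_q}+Q(v_q)+\inner{\mathbf Av_q}{v-v_q}.
\]
Strict convexity of $Q$ gives $l_q>l_{q'}$ at $(p_q,v_q)$ for $q'\ne q$. With one more variable $w$, define
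\[
P(x,v,w)\triangleq\max\Big\{\frac\eps2,\ \eps\Big(1-\frac{2w}R\Big),\ \max_ql_q(x,v)\Big\}.
\]
We have $2\eps\le F(p_0)\le GR$, so $P$ is $G$-Lipschitz when $v_0$ is small. It equals $l_q$ near $(p_q,v_q,0)$, and it equals its minimum $\eps/2$ near $(x_*,0,R/2)$.

Let $f$ be the convolution of $P$ with an even mollifier of small support. Then $f$ keeps these properties, and $f\ge P$. From $(p_0,v_0,0)$, which lies within $R$ of $(x_*,0,R/2)$, the queries of $f$ are $(p_q,v_q,0)$. Thus $\calA_N\subseteq\{w=0\}$, where $f\ge\eps$.

(2) By scaling, let $L=R=1$, so that $2\eps\le F(p_0)\le1/4$. Let $f$ be the Moreau envelope of
\[
P(x,w)\triangleq\max\{0,\ \eps(1-2w),\ \max_ql_q(x)\},\qquad l_q(x)\triangleq F(p_q)+\inner{g_q}{x-p_q}+\tfrac12\norm{g_q}^2.
\]
Inequality \eqref{coco} gives $l_q(x_*)\le0$, $\norm{g_q}^2\le F(p_q)$, and $l_q\ge l_{q'}$ at $p_q-g_q$. Moreover,
\[
l_q(p_q-g_q)=F(p_q)-\tfrac12\norm{g_q}^2\ge\eps.
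\]
Therefore $\nabla f(p_q,0)=(g_q,0)$ and $f_*=f(x_*,1/2)=0$. Starting from $(p_0,0)$, we again have $\calA_N\subseteq\{w=0\}$. On this hyperplane $f\ge\eps-2\eps^2\ge\eps/2$.
\end{proof}

\subsection{Comparison and regularity}
In this subsection, $g$ is the gradient of a convex $L$-smooth function. We consider the equation
\begin{equation}\label{volterra}
z=k*(q-g(z))
\end{equation}
on a bounded interval starting at $0$. Both estimates below are independent of $L$. The first is a classical property of completely positive kernels (cf. \cite{CN}).

\begin{lem}\label{lem-comp}
If integrable functions $z_1,z_2$ solve \eqref{volterra} with integrable data $q_1,q_2$, then $\norm{z_1-z_2}\le k*\norm{q_1-q_2}$ almost everywhere.
\end{lem}

\begin{proof}
The solution of $k_L+Lk*k_L=k$ is
\[
k_L(t)=\Gamma(1+\alpha)t^{\alpha-1}\calE_{\alpha,\alpha}(-L\Gamma(1+\alpha)t^\alpha).
\]
It is nonnegative, since the Mittag-Leffler function $\calE_{\alpha,\alpha}(-t)$ is completely monotone \cite{Sch}. The difference $w=z_1-z_2$ satisfies $w=k_L*(q_1-q_2+Lw-g(z_1)+g(z_2))$. Hence
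\[
\norm w\le k_L*(\norm{q_1-q_2}+L\norm w).
\]
The function $v=k*\norm{q_1-q_2}$ satisfies the same relation with equality, so $\norm w-v\le Lk_L*(\norm w-v)$. Iterate this inequality. The convolution powers of $Lk_L$ tend to zero in $L^1$ on bounded intervals, which proves the claim.
\end{proof}

The next proof compares a solution with its time dilations. This idea goes back to B\'enilan and Crandall \cite{BC}, and Ignat \cite{Ig} used it for time regularity in fractional equations. From now on,
\[
\nu\triangleq(1-\alpha)/2.
\]

\begin{lem}\label{lem-reg}
Suppose that $g(0)=0$ and that $q\in\calC^1(0,1]$ satisfies $\norm{q(t)}+t\norm{q'(t)}\le Mt^{-\alpha}$. Let $z$ solve \eqref{volterra}, and put $\zeta=g(z)$. Then, for $0<t\le1$ and $\xi>0$,
\[
\norm{\zeta(t)}\le CMt^{-\alpha},\qquad
\norm{\zeta(t)-\xi\int_0^te^{-\xi(t-s)}\zeta(s)\,ds}\le CMt^{-\alpha}(\xi t)^{-\nu}.
\]
\end{lem}

\begin{proof}
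By scaling, let $M=1$. Picard iteration gives a unique solution, which is bounded and continuous on $(0,1]$. In particular, $B\triangleq\sup_tt^\alpha\norm{\zeta(t)}$ is finite. Comparison with the zero solution gives $\norm z\le C$.

For $\lambda\in[1/2,1]$, the function $z(\lambda t)$ solves \eqref{volterra} with datum $\lambda^\alpha q(\lambda t)+(1-\lambda^\alpha)\zeta(\lambda t)$. This differs from $q(t)$ by at most $C(1+B)(1-\lambda)t^{-\alpha}$. Lemma \ref{lem-comp} and the bound on $z$ yield
\begin{equation}\label{dilation}
\norm{z(t)-z(\lambda t)}\le C\min\{1,(1+B)(1-\lambda)\},\quad\forall\lambda\in(0,1].
\end{equation}
Thus $z$ is locally Lipschitz. Differentiating $\tilde k*z=\int_0^t(q-\zeta)$ and integrating by parts, we obtain
\begin{equation}\label{marchaud}
q(t)-\zeta(t)=\tilde k(t)\left[z(t)+\alpha\int_0^1\frac{z(t)-z(\lambda t)}{(1-\lambda)^{1+\alpha}}\,d\lambda\right].
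\end{equation}
By \eqref{dilation}, this gives $B\le C(1+B)^\alpha$. Since $\alpha<1$, we conclude that $B\le C$.

For $t/2\le s\le t$, the numerators in \eqref{marchaud} at times $s$ and $t$ now differ by at most $C\min\{1-\lambda,1-s/t\}$. Hence
\[
\norm{\zeta(t)-\zeta(s)}\le Ct^{-\alpha}(1-s/t)^{1-\alpha}\le Ct^{-\alpha}(1-s/t)^\nu.
\]
The vector in the second assertion equals $e^{-\xi t}\zeta(t)+\xi\int_0^te^{-\xi(t-s)}(\zeta(t)-\zeta(s))\,ds$. Splitting the integral at $t/2$ bounds its norm by
\[
Ct^{-\alpha}\big[e^{-\xi t}+\xi te^{-\xi t/2}+(\xi t)^{-\nu}\big]\le Ct^{-\alpha}(\xi t)^{-\nu}.\qedhere
\]
\end{proof}

\section{The ABM method with Lipschitz objectives}\label{sec-lip}
\subsection{The case of linear $\psi$}
We begin with a discrete counterpart of \cite[Theorem 5.1]{HR}. Take $\pi_i=\chi_i$ if $m\ge1$ and $\pi_i=1_{J_i}$ if $m=0$, and put
\[
\widehat x_N\triangleq T^{-\alpha}\sum_ix_i\int_0^Tk(T-s)\pi_i(s)\,ds.
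\]

\begin{thm}\label{thm-upper}
Let $\alpha\in(0,1)$ and $m\ge0$. Suppose that $f(\cdot)$ satisfies Assumption \ref{asu-f}(1). On a uniform grid, take the linear weight whose steps have length $h$ with $h^\alpha=R/(3GN^{\alpha/2})$. Then
\[
f(\widehat x_N)-f_*\le3GRN^{-\alpha/2}.
\]
\end{thm}

\begin{proof}
Let $\gamma=\sum_i\pi_i\nabla f(x_i)$ and $X=x_0-k*\gamma$. Since $\norm\gamma\le G$, we have $\norm{X(t)-X(s)}\le2G|t-s|^\alpha$. Also $\norm{x_i-X(\tau_i)}\le2Gh^\alpha$ by \eqref{abm}. So $\norm{X-x_i}\le4Gh^\alpha$ on the support of $\pi_i$. Convexity and \eqref{energy} give
\[
f(\widehat x_N)-f_*\le T^{-\alpha}\sum_i\int_0^Tk(T-s)\pi_i(s)\inner{\nabla f(x_i)}{x_i-y_*}\,ds\le\frac{R^2}{2T^\alpha}+4G^2h^\alpha.
\]
Substitute $T=Nh$.
\end{proof}

\subsection{Drift away from a minimizer}
One might hope to remove the term $G^2h^\alpha$ by following each long step with many short ones. We show that this is impossible. A step of length $h$ can displace an unused coordinate by about $h^\alpha$, and the displacement survives for a time comparable to $h$, however that time is subdivided. Meanwhile a second coordinate can be pushed uphill, and these pushes accumulate.

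Selecting subgradients in unused coordinates is a familiar device in lower bounds for the subgradient method \cite{YN,HLPR}. Here we must also control the memory and the corrector steps.

\begin{prop}\label{prop-drift}
Let $\alpha\in(0,1)$, and fix $N\ge1$, $m\ge0$, $\beta$, the grid and the weight. There are a convex $2$-Lipschitz function $F\ge0$ with $F(0)=0$ and a run from $x_0=0$ such that $F\ge c(T/N)^\alpha$ at every query of every level $n$ with $\tau_n\ge T/2$.
\end{prop}

\begin{proof}
\emph{Step 1: constants.} For $0<\mu\le1/8$, put
\[
\theta=\frac{\mu}{136},\qquad\Lambda=\Big(\frac{34}\theta\Big)^{1/(1-\alpha)},\qquad\kappa=\frac{\mu}{544\Lambda}.
\]
Then $\theta<1/16$, $\Lambda>34$ and $\kappa<1/100$. Define a convex $1$-Lipschitz function on $\R^2$ by
\begin{equation}\label{gadget}
\phi_\mu(y,z)\triangleq\max\Big\{0,\ -y,\ \kappa(y-\theta)+\tfrac12z_-,\ 16\kappa\big(y-\tfrac14+z_+\big)\Big\}.
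\end{equation}
We use two values of $\mu$. Let $\mu_2=\alpha/8$, let $\kappa_2$ be the corresponding $\kappa$, and let $\mu_1=\alpha\kappa_2^{1/\alpha}/136$. Let $\Lambda_*$ be the larger of the two values of $\Lambda$, and let $c_1$ be the smaller of the two values of $\kappa\theta$.

\emph{Step 2: selection of steps.} Call the step $J_j$ \emph{good} if
\begin{equation}\label{good}
h_i\le16\big(h_j+\operatorname{dist}(J_i,J_j)\big),\quad\forall i.
\end{equation}
If \eqref{good} fails for $i$, then $J_j$ lies in one of the two intervals of length $h_i/16$ adjacent to $J_i$. So the steps that are not good have total length at most $T/8$. The same holds for the steps shorter than $T/(8N)$. Hence the good steps with $\tau_j<T/2$ and $h_j\ge T/(8N)$ have total length at least $T/4$.

By Vitali's covering lemma, we can select a set $\mathcal J$ of their indices such that the intervals $W_j=[\tau_j,\tau_j+\Lambda_*h_j]$ are disjoint and
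\begin{equation}\label{vitali}
\sum_{j\in\mathcal J}h_j\ge\frac{T}{12\Lambda_*}.
\end{equation}
An index $j\in\mathcal J$ is of \emph{type 2} if $m\ge1$ and $a_{j,j+1}<\kappa_2h_j^\alpha$, and of \emph{type 1} otherwise. Let $\mu(j)$ be $\mu_2$ or $\mu_1$, respectively.

\emph{Step 3: the function.} Put
\[
c_2=\frac{\alpha}{12\Lambda_*},\qquad\lambda^2=\frac{c_1}{4(8N)^\alpha},\qquad\lambda'=\frac{c_2\lambda}2.
\]
In the variables $u$ and $(y_j,z_j)_{j\in\mathcal J}$, define
\[
\Phi\triangleq\max_{j\in\mathcal J}h_j^\alpha\phi_{\mu(j)}\big(h_j^{-\alpha}y_j,h_j^{-\alpha}z_j\big),\qquad
F\triangleq\tfrac12\Phi+\max\big\{\lambda'u,\ \tfrac12\Phi-\lambda u\big\}.
\]
Then $F$ is convex and $2$-Lipschitz, $F(0)=0$, and $F\ge\max\{\Phi/2,\lambda'u\}\ge0$.

At each query we choose $v\in\partial\Phi$. The selected subgradient of $F$ is $(-\lambda,v)$ if the second entry attains the maximum, and $(\lambda',v/2)$ otherwise. Thus $|u|\le\lambda T^\alpha$ at all queries, and so
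\begin{equation}\label{push}
\text{the subgradient is $(-\lambda,v)$ whenever }\ \Phi\ge4\lambda^2T^\alpha=c_1\big(T/(8N)\big)^\alpha.
\end{equation}
At levels with $\tau_n\in W_j$, we take $v$ to be a subgradient of the $j$th term of $\Phi$. At all other levels we take $v=0$. These choices are valid, by induction on the queries, if the $j$th term vanishes at levels outside $W_j$. We shall arrange this, together with
\begin{equation}\label{active}
\Phi\ge c_1h_j^\alpha\quad\text{at all queries with }\tau_{j+1}\le\tau_n\le\tau_j+34h_j.
\end{equation}

\emph{Step 4: displacing $y_j$.} Fix $j\in\mathcal J$ and $\mu=\mu(j)$. Measure time in units of $h_j$, and measure $(y,z)=(y_j,z_j)$ and function values in units of $h_j^\alpha$. Select the zero subgradient in these coordinates before the query $x_j$. At $x_j$ we have $(y,z)=(0,0)$, and we choose $v$ so that the subgradient of $F$ has components $(-1/8,0)$.

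For type 1, this single choice displaces all later queries. For type 2 it barely affects the correctors, so we treat level $j+1$ separately. Put $p=a_{j,j+1}<\kappa$ and $a=a_{j+1,j+1}\le1$. Since $p+a\ge1$, we have $a>0.99$.

The predictor is at $(1/8,0)$, where the third entry of \eqref{gadget} is maximal and exceeds $\kappa/16$. Select $(\kappa,0)$ there if $m$ is odd, and $(\kappa,-1/2)$ if $m$ is even. Each corrector is at $(p/8,0)$ minus $a$ times the preceding subgradient. This gives the following transitions.
\[
\begin{array}{c|c|c|c}
\text{preceding subgradient}&\text{position}&\text{maximal entry}&\text{selection}\\\hline
(\kappa,0)\text{ or }(16\kappa,0)&y\le-\kappa/2,\ z=0&\text{second}&(-1,0)\\
(-1,0)&0.99\le y\le1.01,\ z=0&\text{fourth}&(16\kappa,0)\\
(\kappa,-1/2)&-\kappa\le y\le0,\ z\ge0.49&\text{fourth}&(16\kappa,16\kappa)\\
(16\kappa,16\kappa)&y\le-15\kappa,\ -16\kappa\le z\le0&\text{second}&(-1,0)
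\end{array}
\]
At all these queries $\phi_\mu\ge\kappa/16\ge c_1$, so by \eqref{push} the subgradient is not halved. For either parity of $m$, the selection at $x_{j+1}$ is $(-1,0)$. It is the only selection of level $j+1$ that enters later levels.

\emph{Step 5: decay of $y_j$.} Consider the levels $n\ge j+1$ for type 1, and $n\ge j+2$ for type 2. Put $\sigma_n=\tau_n-\tau_j\ge1$ and $\omega_n=\sigma_n^{\alpha-1}$. By \eqref{good}, the steps adjacent to $J_j$ have length at most $16$, and $h_n\le16\sigma_n$ for $n>j$.

Let $P$ be the contribution to $y$ of the subgradient at $x_j$ and, for type 2, also of that at $x_{j+1}$. We claim that
\[
\mu\omega_n\le P\le33\omega_n.
\]
The upper bound follows from \eqref{mass} on $[\tau_j-16,\tau_j+17]$. For type 2, the lower bound follows from $\frac18\pi_j+\pi_{j+1}\ge\frac18$ on $J_j$. For a predictor of type 1, it follows from $b_{j,n}\ge\alpha\omega_n$. For a corrector of type 1, we have $\kappa_2\le a_{j,j+1}\le(\int\chi_j)^\alpha$, because $k$ decreases and $0\le\chi_j\le1$. Hence
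\[
a_{j,n}\ge\alpha\kappa_2^{1/\alpha}(\sigma_n+16)^{\alpha-1}\ge8\mu_1\omega_n,
\]
which proves the claim.

At these levels we select subgradients with zero $z$-component, and we show by induction that
\begin{equation}\label{decay}
z=0,\qquad\mu\omega_n/2\le y\le33\omega_n.
\end{equation}
Where \eqref{decay} holds, such a subgradient exists, and its $y$-component lies in $[0,16\kappa]$. If also $\sigma_n\ge\Lambda$, then $0<y<\theta$, so $\phi_\mu$ and the subgradient both vanish. The functions $\pi_i$ with $i>j$ and $\sigma_i<\Lambda$ are supported in $[\tau_j,\tau_j+17\Lambda]$. By \eqref{mass}, the next query therefore satisfies
\[
0\le P-y\le16\kappa\cdot17\Lambda\,\omega_n=\mu\omega_n/2.
\]
This proves \eqref{decay}. In particular, the $j$th term of $\Phi$ vanishes after $W_j$. For $\sigma_n\le34$ we get $y\ge\mu/68=2\theta$, so $\phi_\mu\ge\kappa\theta$. Together with Step 4, this proves \eqref{active}.

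\emph{Step 6: the lower bound.} Return to the original units, and consider a query with $\tau_n\ge T/2$. Then $n>j$ for all $j\in\mathcal J$. If $\tau_n\le\tau_j+34h_j$ for some $j\in\mathcal J$, then $F\ge\Phi/2\ge2\lambda^2T^\alpha$ by \eqref{active}.

Otherwise, consider the disjoint intervals $(\tau_{j+1},\tau_{j+1}+h_j)$ with $j\in\mathcal J$. By \eqref{good}, every level $i$ whose $\pi_i$ is nonzero on the $j$th interval satisfies $\tau_{j+1}\le\tau_i\le\tau_j+34h_j$. Hence $i<n$, and by \eqref{push} and \eqref{active} its subgradient has $u$-component $-\lambda$. By \eqref{vitali}, the coefficients of these levels sum to at least $\alpha T^{\alpha-1}\sum_{j\in\mathcal J}h_j\ge c_2T^\alpha$. All other $u$-components are at most $\lambda'$. Therefore
\[
u\ge(c_2\lambda-\lambda')T^\alpha=\lambda'T^\alpha,\qquad F\ge(\lambda')^2T^\alpha.
\]
In both cases $F\ge c(T/N)^\alpha$.
\end{proof}

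\subsection{The case of arbitrary $\psi$}
The next result shows that Theorem \ref{thm-upper} can be improved by at most a factor depending on $\alpha$.

\begin{thm}\label{thm-lip}
Let $\alpha\in(0,1)$. There is $c>0$ with the following property. For all $N\ge1$, $m\ge0$ and $G,R,\beta>0$, every grid and every weight, there are a dimension $d$, a function $f\in\calC^\infty(\R^d)$ and a point $x_0$ satisfying Assumption \ref{asu-f}(1) such that
\[
f(x)-f_*\ge c\,GRN^{-\alpha/2},\quad\forall x\in\calA_N.
\]
\end{thm}

\begin{proof}
Define $S$ by $S^\alpha=RN^{\alpha/2}/G$. Run the method on $F_0(v)=\frac14GN^{-\alpha/2}|v|$ from $R/2$. At levels with $\tau_n\le S$ we have $v\ge R/4$, so $F_0\ge GRN^{-\alpha/2}/16$.

For each $l\ge1$ such that $(2^{l-1}S,2^lS]$ contains a node, apply Proposition \ref{prop-drift} to the method stopped at the last such node. Continue the resulting run arbitrarily to level $N$. Rescale the function to $F_l=s_l^2F(\cdot/s_l)$, where $s_l=c_3G2^{-l\alpha/2}$. At all queries with $\tau_n\in(2^{l-1}S,2^lS]$,
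\[
F_l\ge c\,s_l^2\,(2^{l-1}S/N)^\alpha=2^{-\alpha}c\,c_3^2\,GRN^{-\alpha/2}.
\]

Add $F_0$ and the functions $F_l$, each in its own variables. The squared Lipschitz constant of the sum is at most $G^2/16+4\sum_ls_l^2$, which is at most $G^2/4$ for small $c_3$. The sum is nonnegative and vanishes at the origin. The product of the runs starts at distance $R/2$ from the origin, and at each of its queries the sum is at least a constant multiple of $GRN^{-\alpha/2}$. Apply Lemma \ref{lem-hide}(1).
\end{proof}

\section{The ABM method with smooth objectives}\label{sec-smooth}
\subsection{The case of convex $\psi$}
The following theorem covers all the weights tested in \cite{HR}, with any grid spacing.

\begin{thm}\label{thm-convex}
Let $\alpha\in(0,1)$. There is $c>0$ with the following property. For all $N\ge1$, $m\ge0$ and $L,R,\beta>0$, every uniform grid and every convex weight, there are $d$, $f$ and $x_0$ satisfying Assumption \ref{asu-f}(2) such that
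\[
f(x)-f_*\ge c\,LR^2N^{-\alpha},\quad\forall x\in\calA_N.
\]
\end{thm}

\begin{proof}
By scaling, let $L=R=1$. Convexity of $\psi$ gives $h_0\le h_1\le\cdots$, and $\chi_n(s)\ge(s-\tau_{n-1})/h_{n-1}$ on $J_{n-1}$. So in every query of level $n$, the preceding gradient has coefficient at least $h_{n-1}^\alpha/2$. Put
\[
H=64^{1/\alpha},\qquad S=NH,\qquad\lambda=(2S)^{-\alpha}/8\le1/512.
\]

Run the method on $F_1(u)=\int_0^u\min\{s_+/2,\lambda\}\,ds$ from $1/2$. At levels with $\tau_n\le2S$ we have $u\ge3/8$, so $F_1\ge\lambda/4\ge cN^{-\alpha}$. If $T\le2S$, Lemma \ref{lem-hide}(2) finishes the proof.

Otherwise, let $\tau_l\le2S<\tau_{l+1}$. The steps with $i\le l$ and $h_i>H$ have total length greater than $S$. Hence one of them, say $J_j$, satisfies $h_j\ge2^{j-l-1}S$. It follows that
\[
\varrho\triangleq\lambda(\tau_{j+1}^\alpha-\tau_j^\alpha)\ge\lambda\alpha(3S)^{\alpha-1}2^{j-l-1}S\ge\frac{\alpha}{48}\,2^{j-l}.
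\]
Let $v\in\R$, and let $y$ have more coordinates than there are queries. Run the method from $(\lambda\tau_j^\alpha,0)$ on
\[
F_2(v,y)\triangleq\lambda v+\tfrac1{32}\big[(y_1-v)_+^2+\inner{\mathbf Ay}{y}\big].
\]
This function is convex and $\frac12$-smooth. Its minimizer satisfies $y_1-v=16\lambda$ and $\norm y\le16\lambda$, so it lies within $1/4$ of the initial point.

Up to level $j$ we have $y=0$ and $v=\lambda(\tau_j^\alpha-\tau_n^\alpha)\ge0$. The predictor of level $j+1$ is $(-\varrho,0)$. Number the queries from this one by $r=0,1,\dots$. By induction, the last nonzero $y$-component of the $r$th gradient has index $r+1$ and modulus at least $2^r\varrho/16$. Indeed, each query multiplies this modulus by $1/16$ times a coefficient that is at least $H^\alpha/2=32$.

Queries with $\tau_n>2S$ have $r\ge l-j$. At these, \eqref{coco} gives $F_2-\min F_2\ge\norm{\nabla F_2}^2\ge c$. Apply Lemma \ref{lem-hide}(2) to $F_1+F_2-\min F_2$.
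\end{proof}

\subsection{Stability of long steps}
We now construct meshes on which the method stays stable while $T$ grows superlinearly in $N$. The pattern of long steps is modelled on \cite{AP}. The proof is different: we compare the method with the exact flow on every time scale, and use the regularity that Lemma \ref{lem-reg} provides for $\alpha<1$.

In this subsection $m=0$, and $f(\cdot)$ satisfies Assumption \ref{asu-f}(2). For $t\le T$, let $Y(t)$ be the iterate at the last node not exceeding $t$, with $Y(t)=y_*$ for $t<\tau_0$. Put
\[
\gamma\triangleq\nabla f(Y),\qquad X\triangleq x_0-k*\gamma,\qquad
V_\xi(t)\triangleq\gamma(t)-\xi\int_{-\infty}^te^{-\xi(t-s)}\gamma(s)\,ds.
\]
Then $\gamma=0$ before $\tau_0$, and $X(\tau_n)=x_n$. The vector $V_\xi$ compares the gradient in use with its average over the time scale $1/\xi$. We measure the state at time $t$ and scale $\ell$ by
\[
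\Delta(t,\ell)\triangleq\ell^{-\alpha}\norm{X(t)-Y(t)}+\sup_{\xi>0}\frac{\norm{V_\xi(t)}}{1+(\xi\ell)^{-\nu}}.
\]

\begin{defn}
Fix an integer $K\ge2$ and numbers $\eta\in[0,1/2]$ and $\eps_0>0$. An interval $(t,t+\ell]$ is a \emph{block of rank $0$} if $L\ell^\alpha\le\eps_0$ and $t+\ell$ is its only node. It is a \emph{block of rank $r+1$} if $(t,t+\eta\ell]$ contains no node and the remainder consists of $K$ blocks of rank $r$ and equal length.
\end{defn}

\begin{prop}\label{prop-block}
There are positive constants $A,K,\eps,\eta_0,\eps_0$, depending only on $\alpha$, such that the following holds for every $\eta\in[0,\eta_0]$. Let $(t,t+\ell]$ be a block of any rank, and let $D>0$ satisfy $D\ge\Delta(t,\ell)$.
\begin{enumerate}
\item For all $\xi>0$, we have $\norm{V_\xi(t+\ell)}\le D\big(A(\xi\ell)^{-\nu}+\frac14\big)$.
\item There are $\rho,e\in L^1(\R;\R^d)$ with $\norm\rho_1+\norm e_1\le\eps\ell D$ such that
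\begin{equation}\label{residual}
\gamma=\nabla f(X-k*\rho)+e
\end{equation}
almost everywhere on the block. Moreover, $\rho$ vanishes before the block, and $k*\rho$ and $e$ vanish almost everywhere outside it.
\end{enumerate}
\end{prop}

\begin{proof}
The statement is invariant under time translations and the two scalings. We may therefore assume that the block is $(0,1]$ and that $D=1$. The constants $C$ below do not depend on $K,\eps,\eta,\eps_0$.

\emph{Step 1: the frozen trajectory.} Let $y=Y(0)$ and $p=\gamma(0)=\nabla f(y)$. Let $y+Z(t)$ be the value that $X(t)$ would take if $\gamma$ remained equal to $p$ after time $0$. With convolutions taken from time $0$,
\[
X=y+Z-k*(\gamma-p).
\]
While $\gamma$ is constant, $V_\xi$ is multiplied by $e^{-\xi t}$ in time $t$. Hence \eqref{kernels} gives
\[
Z'(t)=-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty e^{-\xi t}V_\xi(0)\,\xi^{-\alpha}\,d\xi.
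\]
We have $\norm{Z(0)}\le1$, $\norm{V_\xi(0)}\le1+\xi^{-\nu}$ and $\alpha+\nu<1$. So on $(0,1]$,
\[
\norm Z\le C,\qquad\norm{Z'}\le Ct^{\alpha-1},\qquad\norm{Z''}\le Ct^{\alpha-2}.
\]
It follows that $Z=k*q$, where
\[
q(t)=\tilde k(t)\Big[Z(0)+t\int_0^1(1-\lambda)^{-\alpha}Z'(\lambda t)\,d\lambda\Big],\qquad\norm q+t\norm{q'}\le Ct^{-\alpha}.
\]

\emph{Step 2: comparison with the exact flow.} Let $z$ solve \eqref{volterra} with this $q$ and with $g(x)=\nabla f(y+x)-p$, and put $\zeta=g(z)$. Define $V_\xi^*$ like $V_\xi$, with $\gamma$ replaced by $p+\zeta$ after time $0$. Then $V_\xi^*(t)-e^{-\xi t}V_\xi(0)$ is the vector estimated in Lemma \ref{lem-reg}. Hence we can fix $A=A(\alpha)\ge2$ such that
\[
\norm{V^*_\xi(t)}\le\tfrac12At^{-\alpha-\nu}\xi^{-\nu},\quad 0<t\le1,\ \xi>0.
\]

Suppose that \eqref{residual} holds on $(0,t]$, where $\rho,e$ vanish before $0$ and $\norm\rho_1+\norm e_1\le\eps$. Then $\tilde z=X-y-k*\rho$ solves \eqref{volterra} there with datum $q-\rho-e$. Since $k*(\gamma-p-\zeta)=z-\tilde z-k*\rho$, Lemma \ref{lem-comp} gives
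\[
\norm{k*(\gamma-p-\zeta)}\le2k*(\norm\rho+\norm e).
\]
Convolving with $\tilde k$, we find
\begin{equation}\label{primitive}
\norm{\int_0^s(\gamma-p-\zeta)}\le2\eps,\quad0\le s\le t.
\end{equation}
By integration by parts, $V_\xi(t)-V_\xi^*(t)$ is within $4\xi\eps$ of $\gamma(t)-p-\zeta(t)$, which does not depend on $\xi$. Therefore, whenever $0<\xi\le\Xi$,
\begin{equation}\label{low}
\norm{V_\xi(t)}\le\norm{V_\Xi(t)}+At^{-\alpha-\nu}\xi^{-\nu}+8\Xi\eps.
\end{equation}

\emph{Step 3: the initial gap.} Suppose that the rank is positive. Put $\ell'=(1-\eta)/K\in[1/(2K),1/K]$ and $s_i=\eta+i\ell'\ge i/K$. The sub-blocks are $(s_{i-1},s_i]$ for $1\le i\le K$. By Step 1,
\[
\Delta(s_0,\ell')\le C_1K^\alpha.
\]
On $(0,\eta]$ we have $\gamma=\nabla f(X-Z)$. The distributional derivative of $Z1_{(0,\eta]}$ is a measure on $[0,\eta]$ with total mass zero and total variation at most $C$. Let $\rho_0$ be its convolution with $\tilde k$. Then $k*\rho_0=Z1_{(0,\eta]}$ and
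\[
\norm{\rho_0}_1\le C\sup_{0\le s\le\eta}\|\tilde k(\cdot-s)-\tilde k\|_1\le C_2\eta^{1-\alpha}.
\]

\emph{Step 4: constants and rank $0$.} Let $B=\max\{24A,3C_1\}$ and $D_i=BK^\alpha(i+3)^{\nu-1}$. Choose $K$ so large that
\begin{equation}\label{sumD}
\frac1K\sum_{i=0}^{K-1}D_i\le\frac B\nu K^{-\nu}\le\frac14.
\end{equation}
In particular, $D_K\le D_{K-1}\le1/4$. Next put
\[
\Xi=2K(4A)^{1/\nu},\qquad\eps=\frac{D_K}{48\,\Xi},
\]
and choose $\eta_0\in(0,1/2]$ with $C_2\eta_0^{1-\alpha}\le\eps/2$.

On a normalized block of rank $0$ we have $L\le\eps_0$, so $\norm{\nabla f(X)-p}\le C\eps_0$. Choose $\eps_0$ so that this is at most $\eps$, which is less than $1/4$. Then (2) holds with $\rho=0$ and $e=p-\nabla f(X)$ on the block. Assertion (1) follows from $V_\xi(1)=e^{-\xi}V_\xi(0)+\nabla f(X(1))-p$ and $e^{-\xi}\le\xi^{-\nu}$.

\emph{Step 5: induction on the rank.} Assume that the proposition holds for the sub-blocks. We show successively that $\Delta(s_i,\ell')\le D_i$. Step 3 gives this for $i=0$. Let $1\le i\le K$, and assume it for all smaller indices.

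Add $\rho_0$ and the functions that (2) provides for the first $i$ sub-blocks. By their support properties, the sums satisfy \eqref{residual} on $(0,s_i]$. By \eqref{sumD}, their total norm is at most $\eps/2+\eps/4$. Thus \eqref{low} applies at $t=s_i$.

Assertion (1) for the $i$th sub-block and the choice of $\Xi$ give $\norm{V_\xi(s_i)}\le D_{i-1}/2$ for $\xi\ge\Xi$. Combining this with \eqref{low}, we obtain
\begin{equation}\label{recursion}
\norm{V_\xi(s_i)}\le\tfrac12D_{i-1}+As_i^{-\alpha-\nu}\xi^{-\nu}+\tfrac16D_K,\quad\forall\xi>0.
\end{equation}
Since $s_i$ is a node, $X(s_i)=Y(s_i)$. Using $\alpha+\nu=1-\nu$, we get
\[
\Delta(s_i,\ell')\le\tfrac12D_{i-1}+AK^\alpha i^{\nu-1}+\tfrac16D_K\le\big(\tfrac23+\tfrac16+\tfrac16\big)D_i=D_i.
\]
For $i=K$, the sums constructed above prove (2), and \eqref{recursion} proves (1).
\end{proof}

\subsection{The case of nonconvex $\psi$}
With the constants of Proposition \ref{prop-block} and $\eta\in[0,\eta_0]$, define the step lengths by
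\begin{equation}\label{mesh}
\ell_r\triangleq\Big(\frac{\eps_0}{L}\Big)^{1/\alpha}\Big(\frac K{1-\eta}\Big)^r,\qquad
h_{n-1}\triangleq\ell_0+\eta\sum_{r\ge1:\ K^r\mid n}\ell_r,\quad n\ge1.
\end{equation}

\begin{thm}\label{thm-fast}
Let $\alpha\in(0,1)$. There are $\delta>0$, $C>0$ and an integer $K\ge2$, depending only on $\alpha$, such that the following conclusions hold for all $L,\beta>0$ and every grid.
\begin{enumerate}
\item For all $N\ge1$ and $m\ge0$ there is a weight $\psi\in\calC^\infty$ with $\psi'>0$ such that, in every dimension and for all $f$ and $x_0$ satisfying Assumption \ref{asu-f}(2),
\begin{equation}\label{fast}
f(x_N)-f_*\le\frac{CLR^2}{N^{\alpha+\delta}},\qquad\norm{\nabla f(x_N)}\le\frac{CLR}{N^{\alpha+\delta}}.
\end{equation}
\item If $m=0$, then the steps \eqref{mesh} with $\eta=\eta_0$ give \eqref{fast} simultaneously for all $N=K^r-1$, $r\ge1$.
\item If $m=0$, then equal steps of length $\ell_0$ give \eqref{fast} with $\delta$ replaced by $0$, for the same values of $N$. In particular, the exponent in Theorem \ref{thm-convex} is sharp for $m=0$.
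\end{enumerate}
\end{thm}

\begin{proof}
(2) and (3). A block of rank $r$ built from rank $0$ blocks of length $\ell_0$ has length $\ell_r$ and contains $K^r$ nodes. The distance between its $n$th and $(n+1)$st nodes is the number $h_{n-1}$ in \eqref{mesh}. So for $N=K^r-1$, the interval $(\tau_N-\ell_r,\tau_N]$ is a block containing $\tau_0,\dots,\tau_N$. At its left endpoint, $X=x_0$, $Y=y_*$ and $V_\xi=0$. Hence Proposition \ref{prop-block} applies with $D=R\ell_r^{-\alpha}$.

Normalize as in the proof of that proposition, so that the block is $(0,1]$, $R=1$ and $p=0$. Lemma \ref{lem-reg} and \eqref{primitive} give $\norm{\int_0^s\gamma}\le C$ for $s\le1$. Integration by parts shows that
\[
M_\xi\triangleq\xi\int_0^1e^{-\xi(1-s)}\gamma(s)\,ds=\gamma(1)-V_\xi(1)
\]
satisfies $\norm{M_\xi}\le C\xi$. By Proposition \ref{prop-block}(1), $\norm{V_\xi(1)}\le C$ for $\xi\ge1$. Taking $\xi=1$ gives $\norm{\gamma(1)}\le C$, and then $\norm{M_\xi}\le C\min\{\xi,1\}$ for all $\xi$. By \eqref{kernels},
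\[
\norm{X(1)-x_0}\le C\int_0^\infty\norm{M_\xi}\,\xi^{-1-\alpha}\,d\xi\le C.
\]
In the original units, these bounds read
\begin{equation}\label{final}
\norm{\nabla f(x_N)}\le CR\ell_r^{-\alpha},\qquad\norm{x_N-y_*}\le CR.
\end{equation}
By convexity, their product bounds $f(x_N)-f_*$. Finally,
\[
\ell_r^\alpha=\frac{\eps_0}L(N+1)^{\alpha+\delta},\qquad\delta=-\frac{\alpha\ln(1-\eta)}{\ln K}.
\]
The choice $\eta=\eta_0$ proves (2), and $\eta=0$ proves (3).

(1) Let $r\ge0$ be the largest integer with $N'\triangleq K^r-1\le N$, so that $N'+1>N/K$. Let $x'$ be the last iterate of the method with $m=0$ on the first $N'$ steps of \eqref{mesh}, with $\eta=\eta_0$. It satisfies \eqref{final}.

Keep these $N'$ steps, and let the lengths of the remaining steps tend to zero. Choose smooth weights with $\psi'>0$ whose increase on each $[t_i,t_{i+1}]$ concentrates near $t_i$, so that $\norm{\chi_i-1_{J_i}}_1\to0$ for $i<N$. Then $a_{n,n}\to0$ and $a_{i,n}-b_{i,n}\to0$. Also, $b_{i,n}$ tends to $b_{i,\min\{n,N'\}}$ for $i<N'$ and to zero for $i\ge N'$.

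The gradient is $L$-Lipschitz and vanishes at $y_*$. Induction over the finitely many queries therefore gives $\norm{x_N-x'}/R\to0$, uniformly in $f$, $x_0$, $R$ and $d$. Thus some weight in this family gives \eqref{final} with a larger constant, and \eqref{fast} follows.
\end{proof}

\section{Conclusions}\label{sec-end}
For $\alpha\in(0,1)$, the arbitrarily fast rates that the weight gives in continuous time are not inherited by the ABM method. In unrestricted dimension, the best predetermined weight needs on the order of $(GR/\eps)^{2/\alpha}$ steps to reach accuracy $\eps$ on convex Lipschitz functions, and a linear weight is already optimal up to a constant. On smooth convex functions, convex weights on uniform grids cannot beat the exponent $\alpha$, while the self-similar steps \eqref{mesh} do.

The constants in our proofs degenerate as $\alpha$ tends to $0$ or $1$, and the gain $\delta$ is small. The optimal exponent over all weights in the smooth case remains open. In particular, we do not know for which $\alpha<1$, if any, it reaches the exponent $1$ of gradient descent with equal steps. Lower bounds in fixed dimension, and weights that adapt to the observed gradients, are also not treated here.

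\end{document}
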